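# The price of plurality: From identifiable to computable sparse causation

Claude

*Autonomous unpublished manuscript*

## Abstract

With $p$ exposures and $q$ unmeasured confounders, a plurality vote identifies generic causal effects as soon as $k\ge q+1$ exposures have no effect, even if it is not known which ones. We ask what this vote costs when the null exposures are a small minority. We work in a random factor model whose causal and confounding signals are of comparable size. For $q<k\le q\log(p/q)$, we show that the sample size needed to remove confounding is $(p^2/q)\{\Theta(pq/k^2)\}^{k/(k-q)}$. The synthetic instrument estimator attains it after one constraint is added. Computation has a different threshold, $k_*=p^{1/4}q^{3/4}$. When $k\gg k_*$, a polynomial-time estimator removes the confounding, well below the $\sqrt{pq}$ nulls required by existing guarantees for robust regression. When $k\ll k_*$, no estimator of coordinate degree up to order $q/\log p$ is asymptotically better than ignoring the confounding, even with infinitely many observations.

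## 1 Introduction

Exposures that do not affect an outcome are valuable in observational studies, because their associations with the outcome reveal the confounding. Consider the structural model

$$X=\Lambda U+\epsilon_x,\tag{1}$$

$$Y=X^\top\beta+g(U)+\epsilon_y,\tag{2}$$

with exposures $X\in\mathbb R^p$, unmeasured confounders $U\in\mathbb R^q$ and an unknown function $g$. Call exposure $j$ *null* if $\beta_j=0$, and let $k$ be the number of nulls.

Miao et al. (2023) identify $\beta$ under a majority rule, $k\ge(p+q)/2$. Tang, Kong and Wang (2023) replace it by a plurality rule. Each set of $q$ exposures is supposed in turn to be null and votes for the value of $\beta$ that this implies. For generic effects, the truth wins whenever $k\ge q+1$. Their synthetic instrument turns the vote into a single $\ell_0$-constrained regression.

Their estimation theory does not reach the range that this opens. With $s=p-k$, their Condition B4 requires any $2s$ columns of a matrix of rank $p-q$ to be independent, which forces the majority rule. Their high-dimensional theorem has $s=o(p)$. This suggests a question: once $\beta$ is identified, what does each additional null exposure buy?

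We find that it first buys sample size. Near the identification boundary, the required sample size has exponent $k/(k-q)$ (Theorem 1). For fixed $q$ and $k=q+1$, it is of order $p^{q+3}$, whereas $n\gg p^2$ would suffice if the nulls were known.

It then buys computation. At $k=2q$ a polynomial sample size is enough, but a large class of estimators fails until $k$ reaches

$$k_*=p^{1/4}q^{3/4}.$$

Above $k_*$, it suffices to project the *small* regression coefficients onto the loadings (Theorem 2). Below $k_*$, sums of arbitrary functions of up to order $q/\log p$ coefficients remove only a vanishing fraction of the confounding (Theorem 3).

### 1.1 Related works

Plurality and modal rules are established tools for invalid instruments (Hartwig et al., 2017; Guo et al., 2018). Spectral and factor-based deconfounding treats the opposite situation to ours, in which almost all exposures are null (Ćevid et al., 2020; Guo et al., 2022; Wang and Shah, 2025).

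As in Wang et al. (2017) and Miao et al. (2023), our problem reduces to a regression with $p$ observations, $q$ covariates and $p-k$ outliers. For outliers independent of the design, convex estimators succeed when $k\gg\sqrt{pq}$ (Tsakonas et al., 2014; d'Orsi et al., 2021). Diakonikolas et al. (2025) prove a statistical query lower bound corresponding to $k\approx p^{1/2}q^{1/4}$. Their hard instances have lattice-valued outliers, so they do not describe generic effects. For effects with smooth densities and bounded confounding, we obtain upper and lower bounds that meet. Hardt and Moitra (2013) study worst-case hardness of a related subspace problem.

The problem is also one of compressed sensing from $p-q$ measurements. When $k/p$ and $q/p$ are fixed, Wu and Verdú (2012) determine the threshold for stable recovery, and Krzakala et al. (2012) predict a computationally hard phase. Here both ratios vanish, and Theorem 1 allows $k-q=1$.

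Our computational bound uses the cumulant method of Schramm and Wein (2022), in the dual form of Sohn and Wein (2025), for functions of low coordinate degree (see Kunisky, 2025). The new step is a cumulant estimate that holds up to nearly linear degree in a noiseless model. It combines domination of connected graphs by trees, an idea from cluster expansions (Penrose, 1967), with the matrix-tree theorem.

### 1.2 Outline of this paper

Section 2 sets up the model. Section 3 determines the sample size of the vote, and Section 4 the computational threshold. Section 5 discusses limitations. All proofs are in the supplementary material.

## 2 Framework, notation, and identifiability

### 2.1 The model

We let $p\to\infty$ with $q\log p=o(p)$ and $1\le q<k\le p$. Both $q$ and $k$ are known and may stay fixed or grow. Put

$$\tau=p^{-1/2},\qquad \sigma=\sqrt q/p .$$

We use the following conditions.

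**A1** (Loadings) $\Lambda=A/\sqrt q$, where the entries of $A$ are independent and uniform on $(-\sqrt3,\sqrt3)$. The rows of $A$ are $a_1^\top,\dots,a_p^\top$.

**A2** (Errors) Given $A$, the variables $U\sim\mathcal N(0,I_q)$, $\epsilon_x\sim\mathcal N(0,I_p)$ and $\epsilon_y$ are independent. The structural error $V=g(U)+\epsilon_y$ has mean zero and fourth moment at most $81$.

**A3** (Generic effects) $\beta_j=0$ on an unknown nonrandom set $N$ of size $k$. Given $A$, the remaining effects are independent, with densities that are bounded by $\tau^{-1}$ and Lipschitz with constant $\tau^{-2}$.

The function $g$, the law of $\epsilon_y$ and the densities in A3 may depend on $A$. The parameters $(A,\beta)$ are drawn once. We then observe $n$ independent units $(\mathbf X,\mathbf Y)$, whose confounders and errors are independent of $\beta$ given $A$.

Uniform loadings are those of the main simulation in Tang et al. (2023). We scale them so that the exposures have bounded variance. Centered effects of size $\tau$ give $X^\top\beta$ a variance of order one, comparable to that of $V$.

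### 2.2 Identifiability and the causal loss

Let $\Sigma=I+AA^\top/q$ and $\gamma=E\{Ug(U)\}$. The population regression coefficient of $Y$ on $X$ is

$$b=\beta+Aw,\qquad w=\sqrt q\,(qI+A^\top A)^{-1}\gamma .\tag{3}$$

Thus $\|w\|$, and a typical spurious association $a_j^\top w$, are at most of order $\sigma$.

The candidates in the vote are the vectors $\beta-Au$, $u\in\mathbb R^q$. Almost surely, none with $u\ne0$ vanishes on a set $S$ of size $q+1$. Indeed, all $q\times q$ minors of $A$ are nonzero, which excludes $S\subset N$. For other $S$, the vector $\beta_S$ would have to lie in a given hyperplane whose normal has no zero entry, and A3 gives this probability zero. Hence the plurality rule holds.

We measure error by

$$\mathcal L(\hat\beta)=(\hat\beta-\beta)^\top\Sigma(\hat\beta-\beta).$$

This is the mean squared error in predicting the effect of setting the exposures to a fresh draw from their distribution (Janzing, 2019). Ignoring confounding gives $\mathcal L(b)=\|\gamma\|^2+o_p(1)$. The spurious associations are individually small, but their combined effect does not vanish.

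## 3 The sample size of the plurality vote

### 3.1 Voting with the synthetic instrument

Let $\hat\Pi$ project onto the leading $q$ eigenvectors of $\hat\Sigma=\mathbf X^\top\mathbf X/n$. With principal-component loadings, the first stage of Tang et al. (2023) gives $\hat{\mathbf X}=\mathbf X(I-\hat\Pi)$. We add a bound on the structural residuals to their second stage:

$$\hat\beta\in\arg\min_{\beta'}\|\mathbf Y-\hat{\mathbf X}\beta'\|^2\quad\text{subject to}\quad\|\beta'\|_0\le p-k,\quad\|\mathbf Y-\mathbf X\beta'\|^2\le10n.\tag{4}$$

We set $\hat\beta=0$ if the constraints are infeasible.

A heuristic count suggests when (4) works. About $p\sigma/\tau=\sqrt{pq}$ true causes have effects small enough to be mistaken for confounding. At resolution $n^{-1/2}$, any $k$ of them agree on a wrong candidate with probability about $(\sigma\sqrt n)^{-(k-q)}$. There are roughly $(\sqrt{pq}/k)^k$ such coalitions. Balancing these quantities leads to

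$$n_*(C)=\frac{p^2}{q}\Big(\frac{Cpq}{k^2}\Big)^{\kappa},\qquad\kappa=\frac{k}{k-q}.$$

### 3.2 Theoretical properties

**Theorem 1** (Sample size). *The following hold for all large $p$.*

1. *(Sufficiency) For every $\eta>0$ there is a constant $C$ with the following property. Under A1–A3, if $k\le\sqrt{pq}$ and $n\ge n_*(C)$, then with probability at least $1-\eta$ the estimator (4) satisfies*
$$\mathcal L(\hat\beta)\le C^\kappa\frac{p^2}{nq}\le\Big(\frac{k^2}{pq}\Big)^\kappa .$$

2. *(Necessity) There is a universal $c>0$ with the following property. If $k\le q\log(p/q)$ and $n\le n_*(c)$, then for every estimator $\hat\beta$, even one that knows $A$, some model satisfying A1–A3 has $P\{\mathcal L(\hat\beta)\ge c\}\ge1/2$.*

For fixed $q$ and $k$, the threshold is of exact order $p^{2+k/(k-q)}$. With three confounders, it is $p^6$ for four nulls, $p^{4.5}$ for five and $p^4$ for six. Within a constant factor of this sample size, the attainable loss falls from a constant to $O(p^{-k/(k-q)})$.

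When $q$ grows and $k=q+1$, the required sample size is exponential in $q\log(p/q)$. For $2q\le k\le\sqrt{pq}$, it is at most of order $p^4/q^3$.

## 4 Estimation in polynomial time

### 4.1 Estimation

Suppose we keep only the coefficients $b_j$ in a window of width about $\sigma$ around zero, and form $\sum_j a_jb_j$ over them. The nulls contribute approximately $kw$. The roughly $\sqrt{pq}$ true causes in the window have nearly flat densities there, so they contribute almost centered noise of norm $\sigma(q\sqrt{pq})^{1/2}=\sigma k_*$.

Algorithm 1 uses this observation repeatedly. Shrinking the window of a redescending score is a familiar device in robust fitting (Blake and Zisserman, 1987). Define, coordinatewise,

$$\psi_h(y)=\operatorname{sign}(y)\min\{|y|,(2h-|y|)_+\}.$$

> **Algorithm 1** Projection of the small coefficients
>
> 1. Compute $\hat\Pi$ and the least squares coefficient $\hat b$ of $\mathbf Y$ on $\mathbf X$.
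> 2. Set $\beta^{(0)}=\hat b$ and $M=\log(ek/k_*)$.
> 3. For $t=0,1,\dots$, as long as $\rho_t=2^{-t}\sigma\ge n^{-1/2}$, set
> $$\beta^{(t+1)}=\beta^{(t)}-\frac pk\,\hat\Pi\,\psi_{M\rho_t}(\beta^{(t)}).$$
> 4. Return the last iterate $\tilde\beta$.

### 4.2 Theoretical properties

**Theorem 2** (Polynomial-time estimation). *Suppose that A1–A3 hold and $n\ge p^2/q$.*

1. *(One step) If $k\ge k_*$, then $\mathcal L(\beta^{(1)})=O_p\{k_*/k+p^2/(nq)\}$.*
2. *(Final iterate) If $k\ge k_*\log^2n$, then $\mathcal L(\tilde\beta)=O_p\{p^2/(nq)\}$.*

**Remark 1.** The $\ell_1$ relaxation of the vote does not recover $\beta$ in this range. For $w$ to minimize $\|b-Aw'\|_1$ over $w'$, the subgradient condition requires
$$\Big\|\sum_{j\notin N}\operatorname{sign}(\beta_j)a_j\Big\|\le\sqrt k\,\|A_N\|=O_p(k).$$
For symmetric effects independent of $A$ and $k\ll\sqrt{pq}$, the left side is of order $\sqrt{pq}$, so the condition fails.

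### 4.3 Voting with small committees

To check that two voters agree, the plurality rule must examine at least $q+1$ exposures together. We now ask what smaller groups can do. We give the estimator the population quantities $(A,b)$, so there is no sampling error.

**Definition 1** (Committee rule). *A committee rule of size $d$ is an estimator*
$$\hat\beta=\sum_{T\subset\{1,\dots,p\},\ |T|\le d}f_T(b_T;A),$$
*where each $f_T$ is measurable, takes values in $\mathbb R^p$, and is square integrable given $A$.*

Each term may depend on the whole of $A$ in any way. The class contains all polynomials of degree $d$ in $b$, with arbitrary preprocessing of the loadings. The population version of $\beta^{(1)}$ has size one.

Consider the following random instance. Draw $A$ as in A1, draw $w\sim\mathcal N(0,\sigma^2I_q/q)$ independently, and put $z=Aw$. Independently over $j$, make exposure $j$ null with probability $(k/p)1\{|z_j|\le\tau\}$. Otherwise draw $\beta_j\sim\mathcal N(-z_j,\tau^2)$. Finally, set $b=\beta+z$.

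The shift by $-z_j$ is of smaller order than $\tau$, and it makes the coefficients of the true causes uninformative about $w$. All the indicators equal one with probability tending to one, so $k$ is now essentially the expected number of nulls.

Let $\mathcal R_d$ be the infimum of $E\mathcal L(\hat\beta)$ over committee rules of size $d$. For comparison, ignoring confounding has risk
$$E\mathcal L(b)=p^{-2}E\operatorname{tr}(A^\top\Sigma A)=1+O(q/p).$$

**Theorem 3** (Threshold for committee rules). *There are universal constants $c,C>0$ such that the following hold for all large $p$ and every $1\le d\le cq/\log p$.*

1. *(Lower bound) $\mathcal R_d\ge1-C(k/k_*)^2$.*
2. *(Upper bound) If $k\ge k_*$, then $\mathcal R_d\le Ck_*/k$.*

The threshold therefore has the same order for committees of size one as for committees of size $cq/\log p$. In contrast, the unrestricted vote recovers $\beta$ exactly from $(A,b)$ whenever $|N|>q$. For example, when $q=p^{1/2}$, identification needs about $p^{1/2}$ nulls, committee rules need $p^{5/8}$, the $\ell_1$ relaxation needs $p^{3/4}$, and the majority rule needs $p/2$.

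## 5 Discussion

The first null exposure beyond $q$ gives identification. The next $q$ bring the sample size down to a polynomial. A further factor of $(p/q)^{1/4}$ is needed before low-degree methods can use the nulls.

Theorem 3 is unconditional for the stated class, but it is not a lower bound for all polynomial-time algorithms. Low-degree bounds are standard evidence of hardness, although lattice methods overcome them in some noiseless problems with discrete structure (Zadik et al., 2022). The theorem also requires $q\gtrsim\log p$. For fixed $q$, the vote can be counted in polynomial time.

Theorem 1 leaves the constant inside the power undetermined, and we have proved its optimality only for $k\le q\log(p/q)$. Our results also use random loadings, isotropic Gaussian exposure errors and a known number of nulls. Adapting to an unknown $k$ is a natural next step.

## References

Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory*.

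Blake, A. and Zisserman, A. (1987). *Visual Reconstruction*. MIT Press.

Ćevid, D., Bühlmann, P. and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. *J. Mach. Learn. Res.*

Diakonikolas, I., Gao, C., Kane, D., Lafferty, J. and Pensia, A. (2025). Information-computation tradeoffs for noiseless linear regression with oblivious contamination. *NeurIPS*.

d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. *ICML*.

Guo, Z., Ćevid, D. and Bühlmann, P. (2022). Doubly debiased lasso: High-dimensional inference under hidden confounding. *Ann. Statist.*

Guo, Z., Kang, H., Cai, T. T. and Small, D. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. *J. R. Stat. Soc. B*.

Hardt, M. and Moitra, A. (2013). Algorithms and hardness for robust subspace recovery. *COLT*.

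Hartwig, F., Davey Smith, G. and Bowden, J. (2017). Robust inference in summary data Mendelian randomization via the zero modal pleiotropy assumption. *Int. J. Epidemiol.*

Janzing, D. (2019). Causal regularization. *NeurIPS*.

Krzakala, F., Mézard, M., Sausset, F., Sun, Y. and Zdeborová, L. (2012). Statistical-physics-based reconstruction in compressed sensing. *Phys. Rev. X*.

Kunisky, D. (2025). Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. *Ann. Statist.*

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*.

Miao, W., Hu, W., Ogburn, E. and Zhou, X.-H. (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. *J. Amer. Statist. Assoc.*

Penrose, O. (1967). Convergence of fugacity expansions for classical systems. In *Statistical Mechanics: Foundations and Applications*. Benjamin.

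Schramm, T. and Wein, A. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*

Sohn, Y. and Wein, A. (2025). Sharp phase transitions in estimation with low-degree polynomials. *STOC*.

Tang, D., Kong, D. and Wang, L. (2023). The synthetic instrument: From sparse association to sparse causation. arXiv:2304.01098.

Tsakonas, E., Jaldén, J., Sidiropoulos, N. and Ottersten, B. (2014). Convergence of the Huber regression M-estimate in the presence of dense outliers. *IEEE Signal Process. Lett.*

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, J., Zhao, Q., Hastie, T. and Owen, A. (2017). Confounder adjustment in multiple hypothesis testing. *Ann. Statist.*

Wang, Y. and Shah, R. (2025). Latent confounding in high-dimensional nonlinear models. arXiv:2508.06274.

Wu, Y. and Verdú, S. (2012). Optimal phase transitions in compressed sensing. *IEEE Trans. Inf. Theory*.

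Zadik, I., Song, M. J., Wein, A. and Bruna, J. (2022). Lattice-based methods surpass sum-of-squares in clustering. *COLT*.

---

# Supplementary material

## Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|x\|_\Sigma^2=x^\top\Sigma x$. The matrix $A_S$ consists of the rows in $S$. A subvector $x_S$ is padded with zeros when needed. The projection onto the columns of $A$ is $\Pi$, the $\mathcal N(0,s^2)$ density is $\varphi_s$, and $\operatorname{cum}$ denotes a joint cumulant. Put

$$e=\hat b-b,\qquad \nu=\sqrt{pq}=p\sigma/\tau,\qquad R=\sigma\sqrt n .$$

Let $\mathcal F$ be generated by $A$, $\mathbf X$ and the structural errors $\mathbf V$. The vector $e=(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top\mathbf V-Aw$ is $\mathcal F$-measurable, and the effects retain the law in A3 given $\mathcal F$.

Constants $C,c$ may change from line to line. Wherever Lemma S.2 is used to prove an upper bound, they may depend on $\eta$.

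## S.1 Lemmas

**Lemma S.1.**

1. *We have $\|a_j\|^2\le3q$. For a unit vector $v$, the density of $a_j^\top v$ is at most one, and $E\exp(ta_j^\top v)\le\exp(t^2/2)$.*
2. *Let $G$ be an $l\times m$ matrix with independent entries, either standard normal or distributed as in A1. For $t\ge0$, put $\varepsilon=(\sqrt m+t)/\sqrt l$. Then $\|G^\top G/l-I\|\le C\max(\varepsilon,\varepsilon^2)$ with probability at least $1-2\exp(-t^2)$.*

**Lemma S.2.** *Assume A1–A3 and $n\ge p^2/q$. For every $\eta>0$ and all large $p$, the following hold on an event in $\mathcal F$ of probability at least $1-\eta$.*

(a) $\|A^\top A/p-I\|\le C\sqrt{q/p}$ *and* $\|A_N^\top A_N/k-I\|\le C\sqrt{q/k}$.

(b) $\|A_J\|^2\le C(q+|J|\log p)$ *for all $J$, and* $\|A_J\|^2\le C\{q+|J|+|J|\log(k/|J|)\}$ *for all nonempty $J\subset N$.*

(c) $\|w\|\le4\sigma$, $\ \|\Sigma\|\le2p/q$, $\ \Sigma/2\preceq\hat\Sigma\preceq3\Sigma/2$, *and* $\|\hat\Pi-\Pi\|\le C\sqrt{p/n}$.

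(d) $\|e\|_\Sigma\le C\sqrt{p/n}$, $\ \|e_N\|\le C\sqrt{k/n}$, *and* $\|\mathbf V\|^2\le9.5n$.

The next two lemmas concern the instance of Section 4.3. Put $\alpha=k/p$ and $\Gamma_S=A_SA_S^\top/q$. Let $\mathcal E$ be the event that $\|\Gamma_S-I\|\le1/2$ for all $|S|\le d$. With cumulants taken conditionally on $A$, define

$$\Psi_S(t)=\operatorname{cum}\{\exp(\mathrm it_jz_j/\sigma):j\in S\},\qquad I_S=\frac1q\int_{\mathbb R^S}\|t\|^2|\Psi_S(t)|^2\,dt .$$

**Lemma S.3** (Dual certificate). *Suppose that $\alpha\le1/2$, and fix $A\in\mathcal E$. There is a random vector $\zeta$ such that $E\{\zeta f(b_T)\}=E\{wf(b_T)\}$ for every $|T|\le d$ and every square integrable $f$, and*

$$E\|\zeta\|^2\le\sigma^2\sum_{1\le|S|\le d}(C\alpha^2\tau/\sigma)^{|S|}I_S .$$

**Lemma S.4** (Cumulant bound). *If $1\le m=|S|\le d\le cq/\log p$ and $c$ is small enough, then $E(I_S1_{\mathcal E})\le(Cm/q)^m$.*

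## S.2 Proofs of Lemmas

**Proof of Lemma S.1.** The variable $a_j^\top v$ is log-concave with variance one, so its density is at most one (Lovász and Vempala, 2007, Lemma 5.5). The moment bound follows from $\sinh(\sqrt3t)/(\sqrt3t)\le\exp(t^2/2)$. Part 2 is Theorem 4.6.1 of Vershynin (2018). ∎

**Proof of Lemma S.2.** Part (a) follows from Lemma S.1. So does (b), after a union bound over the sets of each size. The bounds on $w$ and $\Sigma$ follow from (a), (3) and $\|\gamma\|\le3$.

Put $H=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$. Lemma S.1 gives $\|H-I\|\le C\sqrt{p/n}=o(1)$. The gap after the $q$th eigenvalue of $\Sigma$ is at least $p/(2q)$, so the Davis–Kahan theorem completes (c).

For (d), let $W=V-X^\top Aw$ and $\xi=n^{-1}\sum_i\Sigma^{-1/2}X_iW_i$. Given $A$, the variable $X^\top Aw$ is Gaussian with variance at most $9$, so $EW^4\le C$. Hence $E\xi=0$ and $\operatorname{Cov}(\xi)\preceq CI/n$. Now

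$$e=\Sigma^{-1/2}\xi+\Sigma^{-1/2}(H^{-1}-I)\xi .$$

Since $\Sigma\succeq I$, Markov's inequality gives $\|e\|_\Sigma\le C\sqrt{p/n}$ and $\|e_N\|\le C(\sqrt{k/n}+p/n)$. Here $p/n\le\sqrt{q/n}$. The bound on $\mathbf V$ is Chebyshev's inequality. ∎

**Proof of Lemma S.3.** Let $m=|S|\le d$. Every subvector of $z_S$ has a nondegenerate Gaussian density. The moment formula for cumulants therefore gives a rapidly decreasing vector-valued kernel $c_S$ such that, for bounded $\phi_j$,

$$\operatorname{cum}\{w,\phi_j(z_j):j\in S\}=\int c_S(y)\prod_{j\in S}\phi_j(y_j)\,dy .$$

Tilting the law of $w$ by $\exp(\theta^\top w)$ shifts $w$ by $\sigma^2\theta/q$. Differentiating the tilted version of $\Psi_S$ at $\theta=0$ yields

$$\operatorname{cum}\{w,\exp(\mathrm it_jz_j/\sigma):j\in S\}=\mathrm i(\sigma/q)A_S^\top t\,\Psi_S(t).$$

By Plancherel's identity and $\Gamma_S\preceq2I$, we obtain $\int\|c_S\|^2\le2\sigma^2(2\pi\sigma)^{-m}I_S$.

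Let $\chi=1_{[-\tau,\tau]}$. In $L^2(\varphi_\tau^{\otimes m})$, let $K_S$ be the projection of $c_S(y)\prod_j\chi(y_j)/\varphi_\tau(y_j)$ onto the functions with mean zero in each argument. Since $\chi/\varphi_\tau\le C\tau$,

$$\|K_S\|_{L^2(\varphi_\tau^{\otimes m})}^2\le\sigma^2(C\tau/\sigma)^mI_S.\tag{S1}$$

Define

$$\zeta=\sum_{1\le|S|\le d}\alpha^{|S|}K_S(b_S)\prod_{j\in S}\frac{1\{j\notin N\}}{1-\alpha\chi(z_j)} .$$

Given $w$, the exposures are independent, and $b_j$ has density $\varphi_\tau$ when $j\notin N$. The summands are therefore centered and orthogonal. The norm bound follows from (S1) and $\alpha\le1/2$.

It remains to check the identity. Take $f=\prod_{j\in T}\phi_j(b_j)$, where the $\phi_j$ are bounded and centered under $\varphi_\tau$. Put $F_j=\chi(z_j)\phi_j(z_j)$, so that $E\{\phi_j(b_j)\mid w\}=\alpha F_j$. Sets $S\not\subset T$ contribute nothing to $E(\zeta f)$. Hence

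$$E(\zeta f)=\alpha^{|T|}\sum_{\emptyset\ne S\subset T}\operatorname{cum}(w,F_j:j\in S)\,E\prod_{j\in T\setminus S}F_j=\alpha^{|T|}E\Big(w\prod_{j\in T}F_j\Big)=E(wf).$$

The middle equality is the moment–cumulant recursion, with $Ew=0$. Such products, taken over all subsets of $T$, span the indicators of rectangles. Their span is thus dense in the square integrable functions of $b_T$. ∎

**Proof of Lemma S.4.** Take $S=\{1,\dots,m\}$. Put $v_j=t_ja_j/\sqrt q$ and $x_{ij}=v_i^\top v_j$. For $B\subset S$,

$$E\Big\{\prod_{j\in B}\exp(\mathrm it_jz_j/\sigma)\,\Big|\,A\Big\}=\prod_{j\in B}\exp(-\|v_j\|^2/2)\prod_{i<j\in B}\exp(-x_{ij}).$$

Write each factor in the last product as $1+\{\exp(-x_{ij})-1\}$, expand, and group the resulting graphs by connected components. This identifies the cumulant as

$$\Psi_S(t)=\exp\Big(-\tfrac12\sum_j\|v_j\|^2\Big)\sum_{G\text{ connected on }S}\ \prod_{ij\in G}\{\exp(-x_{ij})-1\}.\tag{S2}$$

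*Step 1: domination by trees.* In the sum in (S2), the coefficient of $\prod x_{ij}^{n_{ij}}$ is $\pm1/\prod n_{ij}!$ if the edges with $n_{ij}>0$ connect $S$, and zero otherwise. Every connected graph contains a spanning tree. These coefficients are therefore dominated in absolute value by those of

$$\mathcal T\exp\Big(\sum_{i<j}x_{ij}\Big),\qquad\text{where }\mathcal T=\sum_{\text{trees }T\text{ on }S}\ \prod_{ij\in T}x_{ij}.$$

The coordinates of the $v_j$ are independent, symmetric and bounded. The weight $\exp(-\sum\|v_j\|^2)$ is a product of even functions of them. Each monomial in the $x_{ij}$ is a polynomial in these coordinates with nonnegative coefficients, so it has nonnegative weighted expectation. Comparing the squares of the two series term by term gives

$$E\Psi_S(t)^2\le E\Big[\mathcal T^2\exp\Big(\Big\|\sum_jv_j\Big\|^2-2\sum_j\|v_j\|^2\Big)\Big].\tag{S3}$$

This comparison retains the cancellation among trees.

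*Step 2: the sum over trees.* If $m=1$, then $\mathcal T=1$. Otherwise, let $\Delta$ be the off-diagonal part of $\Gamma_S$. By the matrix-tree theorem, $\mathcal T$ is a principal minor of order $m-1$ of the Laplacian

$$\operatorname{diag}(t)\{\operatorname{diag}(\Delta t)-\Delta\operatorname{diag}(t)\}.$$

The second factor has squared Frobenius norm at most $2\|\Delta\|^2\|t\|^2$. An $r\times r$ matrix $B$ satisfies $|\det B|^2\le(\|B\|_F^2/r)^r$. Applying this to the minors of both factors gives

$$\mathcal T^2\le\{2\|\Delta\|^2\|t\|^4/(m-1)^2\}^{m-1}.$$

We have $\|\Delta\|\le2\|\Gamma_S-I\|$ and $m\le q$. Integrating the tail bound in Lemma S.1 shows that the $L^{4m}$ norm of $\|\Delta\|$ is at most $C\sqrt{m/q}$. Thus, for all $m\ge1$,

$$(E\mathcal T^4)^{1/2}\le\{C\|t\|^4/(mq)\}^{m-1}.$$

*Step 3: the region $\|t\|^2\le q/100$.* The coordinates of $\sum_jv_j$ are independent and sub-Gaussian with variance proxy $\|t\|^2/q$. Hence

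$$E\exp\Big(4\Big\|\sum_jv_j\Big\|^2\Big)\le(1-8\|t\|^2/q)^{-q/2}\le\exp(5\|t\|^2).$$

Applying $\exp(-x)\le1-x+x^2/2$ to each coordinate gives $E\exp(-8\sum_j\|v_j\|^2)\le\exp(-7\|t\|^2)$. Hölder's inequality in (S3), with exponents $2,4,4$, now yields

$$E\Psi_S(t)^2\le\{C\|t\|^4/(mq)\}^{m-1}\exp(-\|t\|^2/2).$$

The $(2m-1)$th moment of a chi-squared variable with $m$ degrees of freedom is at most $(5m)^{2m-1}$. This region therefore contributes at most $(Cm/q)^m$ to $E(I_S1_{\mathcal E})$.

*Step 4: the region $\|t\|^2>q/100$.* On $\mathcal E$, the moment indexed by $B\subset S$ is at most $\exp(-\|t_B\|^2/4)$. There are at most $m^m$ ordered partitions of $S$, so $|\Psi_S(t)|\le m^m\exp(-\|t\|^2/4)$. This region contributes at most $C^mm^{2m}\exp(-q/400)$. That is at most $(Cm/q)^m$, because $m\log(mq)\le2m\log p\le q/400$ for small $c$. ∎

## S.3 Proofs of Theorems

### S.3.1 Proof of Theorem 1

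**Proof of the first part.** The hypothesis implies $n\ge p^2/q$, so we may use the event of Lemma S.2.

*Step 1: a minimizer has many small residuals.* Up to an additive constant, the objective in (4) is $n\|(I-\hat\Pi)(\hat b-\beta')\|_{\hat\Sigma}^2$. The last $p-q$ eigenvalues of $\hat\Sigma$ lie in $[1/2,3/2]$, and the first $q$ exceed $p/(4q)$.

Let $\beta^\circ=\beta+e-e_N$. It vanishes on $N$, and $\|\beta^\circ-\beta\|_\Sigma\le C\sqrt{k/p}=o(1)$, so it is feasible. Since $\hat b-\beta^\circ=Aw+e_N$, optimality and feasibility of $\hat\beta$ give, respectively,

$$\|(I-\hat\Pi)(\hat b-\hat\beta)\|\le C\sqrt{k/n},\qquad\|\hat\Pi(\hat b-\hat\beta)\|\le C\sqrt{q/p}.$$

Write $\hat b-\hat\beta=A(w+\hat u)+r$ with $\Pi r=0$. By Lemma S.2(c), $\|r\|\le C\sqrt{k/n}$ and $\|\hat u\|\le C\sigma$. Moreover,

$$\hat\beta=\beta^\circ-A\hat u+e_N-r .$$

Put $\delta=C_1/\sqrt n$ with $C_1$ large. Taking $S$ to be $k$ zero coordinates of $\hat\beta$, we see that $u=\hat u$ satisfies

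$$\|u\|\le R\delta,\qquad\|(\beta^\circ-Au)_S\|^2\le k\delta^2\quad\text{for some }|S|=k.\tag{S4}$$

*Step 2: distant candidates do not satisfy (S4).* Define

$$Z(u)=\sum_{|S|=k}\exp\{-\|(\beta^\circ-Au)_S\|^2/\delta^2\}.$$

Fix $u\ne0$. Given $\mathcal F$, the coordinates of $\beta^\circ-Au$ outside $N$ are independent with densities at most $1/\tau$. The coordinates in $N$ equal $-a_j^\top u$, and are independent with densities at most $1/\|u\|$. Integrating in that order gives

$$EZ(u)\le\frac1{k!}\Big\{\sqrt\pi\,\delta\Big(\frac p\tau+\frac k{\|u\|}\Big)\Big\}^k\le C^k\Big(\frac{\nu}{kR}+\frac\delta{\|u\|}\Big)^k .$$

If $v$ is uniform on the ball of radius $\delta$, then $E_v(a_j^\top v)^2\le3\delta^2$. By Jensen's inequality, the average of $Z$ over the $\delta$-ball around any solution of (S4) is at least $\exp(-4k)$. By Markov's inequality, a solution with $\|u\|\ge(x_0+1)\delta$ therefore exists with probability at most

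$$C^kq\int_{x_0}^{2R}x^{q-1}\Big(\frac\nu{kR}+\frac1x\Big)^kdx\le C^k\Big\{R^{q-k}\Big(\frac\nu k\Big)^k+qx_0^{q-k}\Big\}.$$

Take $x_0=C_2^\kappa$ and $n\ge n_*(C_2^2)$, that is, $R\ge(C_2\nu/k)^\kappa$. The last bound is then at most $(1+q)(C/C_2)^k$, which is below $\eta$ for large $C_2$.

With probability at least $1-2\eta$, we conclude that

$$\mathcal L(\hat\beta)^{1/2}\le\|e\|_\Sigma+\|A\hat u\|_\Sigma+\|r\|\le C\,C_2^\kappa/R .$$

Since $R^2=nq/p^2$, renaming $\eta$ and enlarging $C$ proves the claim. ∎

**Proof of the second part.** An estimator can discard data, so we may take $n=\lfloor n_*(c)\rfloor$. Then $R\to\infty$.

*Step 1: a prior.* Draw $N$ uniformly among the sets of size $k$, and $w_0$ uniformly from the ball of radius $\sigma$. Let $w=w_0+w_1$, where $w_1=(nA^\top A)^{-1/2}\xi$ and $\xi\sim\mathcal N(0,I_q)$. For $j\notin N$, dra $\beta_j\sim\mathcal N(-a_j^\top w_0,\tau^2)$.

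Take $g(U)=U^\top\gamma$, with $\gamma$ determined by (3). Choose a Gaussian $\epsilon_y$ so that $\operatorname{Var}(Y\mid X)=1$. With probability tending to one, $\|\gamma\|\le2$ and $\operatorname{Var}(U^\top\gamma\mid X)\le Cq/p$. This choice is then possible and A2 holds. On the exceptional event use $g=0$, which changes all probabilities by $o(1)$. Each value of $(N,w_0,\xi)$ now defines a model satisfying A1–A3, so it suffices to bound the average probability of success.

*Step 2: reduction to independent coordinates.* We have $b=b^0+Aw_1$, where $b^0_j=a_j^\top w_0$ on $N$ and the other coordinates are independent $\mathcal N(0,\tau^2)$. Given $(A,\mathbf X,N,w_0,b^0)$,

$$\hat b\sim\mathcal N\{b^0,(\hat\Sigma^{-1}+\Pi)/n\},$$

and the least squares residuals are independent noise with a known law. With probability tending to one, $\hat\Sigma^{-1}+\Pi\succeq I/2$. On that event the data can be simulated from $A$ and

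$$y=b^0+\mathcal N(0,\delta^2I),\qquad\delta^2=1/(2n).$$

An estimator $\hat\beta$ yields $\hat w=(A^\top A)^{-1}A^\top(\hat b-\hat\beta)$. Since $\|A^\top x\|\le\sqrt q\|x\|_\Sigma$,

$$\|\hat w-w_0\|\le2\sigma\mathcal L(\hat\beta)^{1/2}+o_p(\sigma)$$

with probability tending to one. It is thus enough to find $\varepsilon>0$ such that $P(\|\hat w-w_0\|\le\varepsilon\sigma/2)\le1/4$ for every randomized function $\hat w$ of $(A,y)$.

Let $w^\dagger$ be a posterior draw of $w_0$ given $(A,y)$. By conditional independence and Jensen's inequality, the square of that probability is at most $P(\|w^\dagger-w_0\|\le\varepsilon\sigma)$.

*Step 3: posterior mass near the truth.* We use a restricted second moment, as in Banks et al. (2018). Let $\varphi$ be the $\mathcal N(0,\tau^2+\delta^2)$ density, and put

$$\ell(w',N')=\prod_{j\in N'}\varphi_\delta(y_j-a_j^\top w')/\varphi(y_j).$$

Its prior average $L$ is the likelihood ratio against independent coordinates with density $\varphi$. Hence $P(L\le1/40)\le1/40$.

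The event $\mathcal G=\{|y_j|\le\tau\text{ for all }j\in N\}$ fails with probability at most $2p\exp\{-p/(4q)\}=o(1)$. For an independent prior draw $(w',N')$ of $(w_0,N)$, put $x=\|w'-w_0\|/\sigma$. Bayes' formula gives

$$P(\|w^\dagger-w_0\|\le\varepsilon\sigma)\le\tfrac1{40}+o(1)+40\,E[1_{\mathcal G}1\{x\le\varepsilon\}\ell(w',N')].\tag{S5}$$

Given both draws, the pairs $(a_j,y_j)$ are independent. An index in $N'\setminus N$ contributes a factor of one to this expectation. By Lemma S.1, an index in $N\cap N'$ contributes at most $K=C_0\tau/(\sigma s)$, where $s=\max(x,1/R)$. Furthermore,

$$E(1+K)^{|N\cap N'|}=\sum_{S\subset N}K^{|S|}P(S\subset N')\le\Big(1+\frac{C_0k}{\nu s}\Big)^k.\tag{S6}$$

Let $s_0=10C_0k/\nu$. For $s\le s_0$, the right side is at most $\{11C_0k/(\nu s)\}^k$.

For $s_0\le s\le\varepsilon$ and fixed $\varepsilon<1$, we claim that it is at most $s^{-q/2}$. Its logarithm is convex in $\log s$, so we need only check the endpoints. At $s_0$ it equals $1.1^k\le(p/q)^{q/10}$, while $s_0\le C\sqrt{q/p}\log(p/q)$. At $\varepsilon$ its logarithm is $O(k^2/\nu)=o(q)$. This proves the claim.

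Finally, $P(x\le t)\le t^q$, and $1/R\le\varepsilon$ for large $p$. The expectation in (S5) is therefore at most

$$2\varepsilon^{q/2}+\frac k{k-q}\Big(\frac{11C_0k}\nu\Big)^kR^{k-q}\le2\sqrt\varepsilon+k(11C_0\sqrt c)^k .$$

For small universal $\varepsilon$ and $c$, (S5) is at most $1/16$. Taking also $2\sqrt c<\varepsilon/2$ finishes the proof. ∎

### S.3.2 Proof of Theorem 2

Condition on $\mathcal F$, within the event of Lemma S.2. Put $\hat A=\hat\Pi A$, with rows $\hat a_j^\top$, and $\hat e=e+(A-\hat A)w$. Then

$$\|\hat A-A\|\le Cp/\sqrt n\le C\sqrt q,\qquad\|\hat e-e\|\le C\sqrt{q/n}.$$

Thus parts (a), (b) and (d) of the lemma also hold for $\hat A$ and $\hat e$, and $\|\hat A\|_F^2\le3pq$. The iterates have the form $\beta^{(t)}=\beta+\hat e+\hat Au_t$ with $u_0=w$. Consequently,

$$\mathcal L(\beta^{(t)})\le C(p/n+\|u_t\|^2/\sigma^2).\tag{S7}$$

Consider a step with $h=M\rho$, $\rho\le\sigma$ and $\|u\|\le B\rho$, where $B\ge4$ is a constant. Its output is

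$$u^+=u-\frac pk(\hat A^\top\hat A)^{-1}\{\hat A_N^\top\psi_h(\hat e_N+\hat A_Nu)+\Xi(u)\},\qquad\Xi(u)=\sum_{j\notin N}\hat a_j\psi_h(\beta_j+\hat e_j+\hat a_j^\top u).$$

*The null exposures.* Let $J=\{j\in N:|\hat a_j^\top u|>h\}$. The function $\psi_h$ is 1-Lipschitz and equals the identity on $[-h,h]$, so

$$\|\psi_h(\hat e_N+\hat A_Nu)-\hat A_Nu\|\le\|\hat e_N\|+\|\hat A_Ju\| .$$

For every $L>0$ we have $l+l\log(k/l)\le lL+k\exp(-L)$. Also $|J|\le\|\hat A_Ju\|^2/h^2$. Part (b) therefore gives

$$\|\hat A_Ju\|^2\le CB^2\rho^2\{q+k\exp(-L)\}+CB^2LM^{-2}\|\hat A_Ju\|^2 .$$

Choose $L=M^2/(2CB^2)$ and absorb the last term. Together with (a), this yields

$$\|u^+\|\le C_B\rho\{\sqrt{q/k}+\exp(-c_BM^2)\}+C_1n^{-1/2}+C\|\Xi(u)\|/k,\tag{S8}$$

where $C_1$ does not depend on $B$.

*The true causes.* Since $\psi_h$ is odd and supported on $[-2h,2h]$, Condition A3 gives, for every real $x$,

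$$|E\psi_h(\beta_j+x)|\le Ch^3/\tau^2,\qquad E\psi_h(\beta_j+x)^2\le Ch^3/\tau .$$

For fixed $u$, it follows that

$$\|E\Xi(u)\|\le CM^3\rho q,\qquad E\|\Xi(u)-E\Xi(u)\|^2\le CM^3\rho^2k_*^2.\tag{S9}$$

**Proof of the first part.** The vector $u_0=w$ is $\mathcal F$-measurable. By (S7)–(S9),

$$\mathcal L(\beta^{(1)})=O_p\{q/k+\exp(-cM^2)+p^2/(nq)+M^6k_*^2/k^2\}.$$

For the chosen $M$, the first, second and fourth terms are $O(k_*/k)$. ∎

**Proof of the second part.** We need a bound on $\Xi(u)$ that is uniform in $u$. For a unit vector $v$, let $J_v=\{j:|\hat a_j^\top v|>C'\sqrt{\log p}\}$, with $C'$ large. Part (b) and the same absorption argument give $\|\hat A_{J_v}v\|^2\le Cq$. These indices therefore contribute at most $Chq$ to $v^\top(\Xi-E\Xi)$.

The other summands are independent and bounded by $Ch\sqrt{\log p}$. Their total variance is at most $Cph^3/\tau\le Ch^2M\nu$.

Apply Bernstein's inequality with failure probability $2n^{-C''q}$, for a large constant $C''$. Take a union bound over a $1/2$-net of unit vectors $v$, a $(\rho/p)$-net of $\{\|u\|\le B\rho\}$, and the at most $\log_2n$ steps. There are at most $(15Bp)^q\log_2n$ choices. The map $\Xi$ is $Cp$-Lipschitz and its mean is bounded by (S9). With probability tending to one, at every step,

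$$\sup_{\|u\|\le B\rho}\|\Xi(u)\|\le C\rho M^3k_*\log^{3/2}n .$$

Since $k/k_*\ge\log^2n$, the right side is $o(\rho k)$, and $M\to\infty$. Hence (S8) becomes $\|u^+\|\le o(\rho)+C_1n^{-1/2}$.

Take $B=\max(4,4C_1)$. By induction, $\|u_{t+1}\|\le B\rho_t/2$ whenever $\rho_t\ge n^{-1/2}$. The last iterate thus has $\|u\|\le Bn^{-1/2}$, and (S7) applies. ∎

### S.3.3 Proof of Theorem 3

**Proof of the first part.** After enlarging $C$, the claim is trivial unless $k/k_*$ is below a small constant. In particular, we may assume $\alpha\le1/2$.

Let $\mathcal E'$ be the intersection of $\mathcal E$ with $\{\|A^\top A/p-I\|\le C\sqrt{q/p}\}$. By Lemma S.1 and a union bound over at most $p^d$ sets, its complement has probability at most $4\exp(-c'q)$. For small $c$ this is at most $4/p$, since $q\ge(\log p)/c$.

Fix $A\in\mathcal E'$ and a committee rule $\hat\beta$ of size $d$. Each coordinate of $\hat w=(A^\top A)^{-1}A^\top(b-\hat\beta)$ is a sum of functions of at most $d$ coordinates of $b$. Moreover,

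$$\mathcal L(\hat\beta)\ge q^{-1}\|A^\top A(\hat w-w)\|^2\ge(1-C\sqrt{q/p})\,\|\hat w-w\|^2/\sigma^2 .$$

By Lemma S.3, conditionally on $A$,

$$E\|\hat w-w\|^2=\sigma^2-2E(\hat w^\top\zeta)+E\|\hat w\|^2\ge\sigma^2-E\|\zeta\|^2 .$$

Now average over $A$. Lemmas S.3 and S.4 give

$$\sigma^{-2}E(1_{\mathcal E'}\|\zeta\|^2)\le\sum_{m=1}^d\binom pm\Big(\frac{C\alpha^2\tau m}{\sigma q}\Big)^m\le\sum_{m\ge1}\Big(\frac{C\alpha^2\tau p}{\sigma q}\Big)^m=\sum_{m\ge1}\Big(\frac{Ck^2}{p^{1/2}q^{3/2}}\Big)^m\le\frac{Ck^2}{k_*^2}.$$

Thus $E\mathcal L(\hat\beta)\ge1-C\sqrt{q/p}-4/p-Ck^2/k_*^2$. Since $k>q$ implies $k^2/k_*^2\ge\sqrt{q/p}$, the claim follows. ∎

**Proof of the second part.** Take $\hat\beta=b-\alpha^{-1}\Pi\psi_h(b)$ with $h=M\sigma$. This is a committee rule of size one, and

$$\hat\beta-\beta=\Pi\{z-\psi_h(b)/\alpha\}.$$

Since $M\le1+\log(p/q)$, we have $2h\le\tau$ for large $p$. Given $(A,w)$, the variables $\psi_h(b_j)$ are then independent, with means $\alpha\psi_h(z_j)$ and variances at most $\alpha h^2+Ch^3/\tau$. Given $A$, each $z_j$ is centered Gaussian with variance at most $3\sigma^2$. As $\Pi$ has rank $q$,

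$$E(\|\hat\beta-\beta\|^2\mid A)\le Cp\sigma^2\exp(-cM^2)+q(\alpha h^2+Ch^3/\tau)/\alpha^2 .$$

Multiplying this nonrandom bound by $E\|\Sigma\|\le Cp/q$ gives

$$E\mathcal L(\hat\beta)\le C\{\exp(-cM^2)+M^2q/k+M^3k_*^2/k^2\}\le Ck_*/k .$$

The last step uses $M^2q/k_*=M^2(q/p)^{1/4}\le C$. ∎
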